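# De-confounding mediation effects with unknown, subject-specific null mediators under rough sub-Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mediator that does not affect the outcome is called null, and can serve as a proxy for a latent confounder. When the null mediators are unknown and the outcome model is unrestricted, the standard guarantee requires most mediators to be null. We remove this requirement for mediators that are nonlinear functions of a shared confounder plus independent errors. The functions are unknown and have finite exponential moments. The error laws are unknown, sub-Gaussian and *rough*: their characteristic functions decay more slowly than exponentially, on average. All bounded errors qualify.

It suffices that each subject has a set of null mediators whose confounding terms determine the confounder. The set may differ between subjects. With injective confounding functions, one null mediator per subject is enough, for any number $k\ge2$ of mediators. Total, direct and mediation effects are then identified under overlap, provided that treatment is randomized or the support of the confounding terms has no period. Both conditions on the errors are sharp: identification can fail under exponential decay at any positive rate, and under tails of any order below the Gaussian one. We also give an observable criterion for nullity and a uniformly consistent estimator on compact classes.

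**Key words:** Causal identification, Entire functions, Latent confounder, Majority rule, Mediation analysis

## 1 Introduction

Mediation analysis separates the effect of a treatment into a direct part and a part transmitted by mediators. The usual identification argument requires all confounders to be measured [8]. With several mediators, one may hope that their common variation reveals an unmeasured confounder well enough to adjust for it. Yuan and Qu [19] develop this idea for parallel mediators with possibly nonlinear confounding, following the deconfounder of [16].

A correct latent model for the mediators does not by itself determine their effects [3]. Accordingly, [19] offers two further conditions. The first asks that the confounder be consistently recoverable for each subject. The second, in their Theorem 5.2, asks for two null mediators of unknown identity, together with regularity conditions that the main text leaves unspecified. The second route is attractive because it needs neither many mediators nor outside information. Its difficulty is that two different choices of null mediators may fit the same data and imply different effects.

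Other work avoids this difficulty in several ways. Proximal methods designate the proxies in advance [4, 10, 11]. Miao, Hu, Ogburn and Zhou [12] allow unknown null causes and an unrestricted outcome model, but require at least $(k+r)/2$ of $k$ confounded causes to be null, where $r$ is the dimension of the confounder. For the 22 methylation sites studied in [19], this means at least 12 null sites. Yu, Shi and Tchetgen Tchetgen [18] need no majority, but use a known valid outcome proxy and a strengthened completeness assumption. Proxy selection in [17] and mediation analysis in [14] rest on linear structural equations.

We show that independent additive errors can replace the majority rule. Suppose that the errors are rough and sub-Gaussian, that the confounding terms have finite exponential moments, and that no part of the confounder is private to one mediator. We then need only enough null mediators to determine the confounder from their confounding terms. The confounding functions and error laws are unknown, and the confounder may modify the effects on the outcome arbitrarily. The null mediators may also vary between subjects, so every mediator can be active in the population. With overlap and a condition that aligns the two treatment arms, all natural effects are identified. There is no exceptional set of parameters and no faithfulness assumption.

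We also locate the limits of this phenomenon. Two null mediators out of four do not suffice under normal errors, even with a bounded confounder and randomized treatment. The regularity conditions in [19, Theorem 5.2] must therefore exclude that case.

The proof uses transforms of a single mediator that have mean zero at every value of the confounder, as in functional differencing [2]. They come from the complex zeros of the error's moment generating function. The main analytic step shows that these transforms, together with the constants, span every integrable function of the error.

Section 2 sets out the model and Section 3 describes the method. Section 4 states the results and Section 5 discusses them. All proofs are in the Supplementary Materials at the end.

## 2 Background and Notation

We observe a treatment $T\in\{0,1\}$, mediators $M=(M_1,\dots,M_k)$ with $k\ge2$, and a real outcome $Y$. Covariates are suppressed, since the identification results can be applied conditionally on them. The confounder $U$ takes values in an arbitrary measurable space. The potential mediators and outcomes are

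$$M_j(t)=g_j(U)+\epsilon_j(t),\qquad Y(t,m)=f_Y(t,m,U,\epsilon_Y),\tag{1}$$

with $M=M(T)$ and $Y=Y(T,M)$. All functions are measurable and unknown. The pair $(T,U)$, the $k$ pairs $(\epsilon_j(0),\epsilon_j(1))$, and $\epsilon_Y$ are mutually independent.

The law $\nu_{jt}$ of $\epsilon_j(t)$ need not be centered, so treatment may shift or reshape each mediator. The mediator equation contains that of [19], and the outcome equation is not additive.

Write $Z=(g_1(U),\dots,g_k(U))$. Subvectors are denoted by $Z_N$ and $M_{-j}$. A set $N\subset\{1,\dots,k\}$ is **informative** if $U$ is almost surely a measurable function of $Z_N$. This concerns the latent $Z_N$ and does not make $U$ recoverable from $M$. If $U$ is Euclidean and $g_j$ is injective, then $\{j\}$ is informative.

For $a\in\{0,1\}^k$ let

$$\theta(t,a)=\mathbb E\,Y\big(t,M_1(a_1),\dots,M_k(a_k)\big),$$

where the potential outcomes are assumed integrable. The mediation effect is $\delta(t)=\theta(t,\mathbf 1)-\theta(t,\mathbf 0)$, the direct effect is $\zeta(t)=\theta(1,t\mathbf 1)-\theta(0,t\mathbf 1)$, and the total effect is $\tau=\delta(1)+\zeta(0)$. Other choices of $a$ give effects through subsets of mediators. A quantity is *identified* under a list of assumptions if it agrees in any two models that satisfy them and have the same law of $(T,M,Y)$.

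## 3 Methodology

### 3.1 Confounder-free transforms

Let $\nu$ be a law with entire moment generating function $q(s)=\int e^{sv}\nu(dv)$. Define the countable family

$$\mathcal W(\nu)=\{v\mapsto v^de^{\lambda v}:\ \lambda\in\mathbb C,\ d\ge0,\ q(\lambda)=\dots=q^{(d)}(\lambda)=0\},$$

and put $\mathcal W_{jt}=\mathcal W(\nu_{jt})$. The members of $\mathcal W(\nu)$ have $\nu$-mean zero, and their linear span is invariant under translation. Hence

$$\mathbb E\{w(M_j)\mid U,M_{-j},T=t\}=0\qquad\text{for all }w\in\mathcal W_{jt},\tag{2}$$

whatever $U$ and $g_j$ may be.

For an illustration, fix one treatment arm. Take two mediators with injective $g_1,g_2$ and errors uniform on $[0,1]$. The transforms are $e^{2\pi\mathrm inM_j}$ for integers $n\neq0$. They are functions of the fractional part of $M_j$, which is independent of $U$.

Suppose that each subject responds to only one of the two mediators, and that $Y$ is bounded. Its regression on $(Z,\epsilon)$ then has the form $K_1(Z,\epsilon_1)+K_2(Z,\epsilon_2)$. By (2), the second term drops out of the following moment:

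$$\mathbb E\{Ye^{2\pi\mathrm inM_1}e^{\mathrm i\omega M_2}\}=\mathbb E e^{\mathrm i\omega\epsilon_2}\cdot\mathbb E\Big\{e^{\mathrm i\omega Z_2}e^{2\pi\mathrm inZ_1}\int_0^1K_1(Z,v)e^{2\pi\mathrm inv}dv\Big\}.$$

Given the law of $Z$, inversion in $\omega$ recovers every nonconstant Fourier coefficient of $K_1(Z,\cdot)$. Thus $M_2$ acts as a valid proxy in this moment, although it is an active mediator.

For general $k$ we multiply transforms of several mediators. Products that tolerate an unknown set of invalid variables also appear in [15, 18]. Here the products are centered conditionally on the unobserved confounder.

### 3.2 Estimation

Fix $B\ge2$ and a continuous increasing function $\varpi$ with $\varpi(0)=0$. Let $\mathcal C$ be the class of models that satisfy Assumptions 1–4 below and the following bounds.

- $|Y|$, $|Z_j|$ and $|\epsilon_j(t)|$ are at most $B$.
- On the support of $Z$, $|z-z'|\le\varpi(|z_N-z'_N|)$ whenever $|N|=k-1$ or $N$ occurs as a null set with positive probability.
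- The functions $\mathbb P(T=1\mid Z=z)$ and $d\nu_{j1}/d\nu_{j0}$ have $B$-Lipschitz versions with values in $[1/B,1-1/B]$ and $[1/B,B]$, respectively.

Given $n$ independent observations, take finitely many models in $\mathcal C$ whose observed laws form a $1/n$-net in the bounded Lipschitz metric. Choose the one whose observed law is nearest to the empirical law, and let $\hat\theta_n(t,a)$ be its value of $\theta(t,a)$.

## 4 Theoretical Results

**Assumption 1 (Shared confounder).** *Every set of $k-1$ mediators is informative, and $\mathbb Ee^{s\cdot Z}<\infty$ for all $s\in\mathbb R^k$.*

The first part says that no component of $U$ is private to one mediator. It lets us take $U=Z$ from now on. Normal confounders are allowed.

**Assumption 2 (Overlap and alignment).** *Almost surely $0<\mathbb P(T=1\mid U)<1$, and $\nu_{j0},\nu_{j1}$ are mutually absolutely continuous for each $j$. Either $T$ is independent of $U$, or the support $\Gamma$ of $Z$ satisfies $\Gamma+c\neq\Gamma$ for all $c\ne0$.*

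The last condition holds whenever $Z$ is bounded. Without it, a shift of the mediators between arms could be attributed either to treatment or to confounding.

**Assumption 3 (Rough sub-Gaussian errors).** *The moment generating function $q$ of each $\nu_{jt}$ satisfies $q(x)\le e^{C_0(1+x^2)}$ for some $C_0$ and all real $x$, and*

$$\int_0^R\ell(y)\,dy=o(R^2)\quad\text{as }R\to\infty,\qquad\text{where }\ell(y)=-\log|q(\mathrm iy)|.\tag{3}$$

Every bounded law qualifies. Its characteristic function is entire of exponential type and bounded on the real line, so $\int\ell(y)(1+y^2)^{-1}dy<\infty$ [9, Chapter III], which implies (3).

Condition (3) also holds if $|q(\mathrm iy)|\ge c\exp(-|y|^\gamma)$ with $c>0$ and $\gamma<1$. An example with full support is the density proportional to $e^{-|v|-v^2}$. The normal law violates (3), but satisfies it after any positive contamination by a triangular law with the same center.

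**Assumption 4 (Subject-specific null mediators).** *There is a measurable map $N(t,u,e)$, whose values are informative sets, such that $f_Y(t,m,u,e)$ does not depend on $m_{N(t,u,e)}$.*

The null set may depend on the treatment, the confounder and the subject's own disturbance $\epsilon_Y$. The null sets of different subjects may be disjoint.

For mean effects there is an alternative. Let $\mathcal H$ be the space of finite sums $K(z,v)=\sum_NK^N(z,v_{N^c})$, where each $N$ is informative and each $K^N$ is bounded and measurable.

**Assumption 4′ (Restricted interaction).** *For each $t$, there is $K\in\mathcal H$ with $\mathbb E\{Y(t,M(t))\mid Z,\epsilon(t)\}=K(Z,\epsilon(t))$ almost surely.*

If all singletons are informative and $Y$ is bounded, this excludes only the $k$-way interaction among the mediators given $U$. Some restriction of the outcome is unavoidable, because the observed law of $Y$ given $(T,M)$ always explains the data without any effect of $U$ on $Y$.

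The first lemma shows that the transforms of Section 3.1 are plentiful.

**Lemma 4.1.** *If $\nu$ satisfies the conditions of Assumption 3, then $\mathcal W(\nu)\cup\{1\}$ spans a dense subspace of $L^1(\nu)$.*

For bounded errors this is close to classical results on mean-periodic functions [13]. The passage to sub-Gaussian errors borrows a sector argument from the proof of Hardy's uncertainty principle [7].

The second lemma shows that the transforms can be read from the data.

**Lemma 4.2.** *Under Assumptions 1–3, $v^de^{\lambda v}\in\mathcal W_{jt}$ if and only if*

$$\mathbb E(M_j^le^{\lambda M_j}\mid M_{-j},T=t)=0\qquad\text{for }l=0,\dots,d.$$

*The law of $(T,Z,M)$ is identified up to adding a constant vector to $Z$.*

The second assertion is a variant of the deconvolution theorem of Gassiat, Le Corff and Lehéricy [5], with the main tail condition placed on the errors instead of the signal.

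The third lemma replaces the majority rule.

**Lemma 4.3.** *Under Assumptions 1–3, let $K\in\mathcal H$ and work conditionally on $T=t$, with $\epsilon=\epsilon(t)$.*

1. *If $\mathbb E\{K(Z,\epsilon)w(M_j)\mid M_{-j}\}=0$ for all $w\in\mathcal W_{jt}$, then $K(Z,\epsilon)$ is almost surely a function of $(Z,\epsilon_{-j})$.*
2. *If $\mathbb E\{K(Z,\epsilon)\mid M\}=0$, then $K(Z,\epsilon)=0$ almost surely.*

**Theorem 4.1.** *Consider model (1) under Assumptions 1–3.*

1. *Under Assumption 4, the joint law of $(T,Z,M,Y)$ is identified up to adding a constant vector to $Z$.*
2. *Under Assumption 4′, the law of $(T,Z,M)$ and the regression $\mathbb E(Y\mid T,Z,M)$ are identified up to the same translation.*

*In either case every $\theta(t,a)$, and hence $\delta(t)$, $\zeta(t)$ and $\tau$, is identified by*

$$\theta(t,a)=\mathbb E\Bigg[\frac{\mathbf 1\{T=t\}\,Y}{\mathbb P(T=t\mid Z)}\prod_{j=1}^k\frac{d\nu_{ja_j}}{d\nu_{jt}}(M_j-Z_j)\Bigg].\tag{4}$$

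For a scalar confounder and injective $g_j$, the theorem lowers the number of unknown null mediators from a strict majority to one, and lets that one vary between subjects. Its price, relative to [12], is the structure imposed on the mediators by (1) and Assumptions 1 and 3. The arguments within one arm also apply to multiple treatments $M$ with no preceding variable $T$.

Call mediator $j$ *null in arm $t$* if $Y$ is independent of $M_j$ given $(U,M_{-j})$ and $T=t$. This latent property has an observable equivalent.

**Corollary 4.1.** *Under Assumptions 1–4, mediator $j$ is null in arm $t$ if and only if*

$$\mathbb E\{w(M_j)\mid Y,M_{-j},T=t\}=0\qquad\text{for all }w\in\mathcal W_{jt}.$$

In words, a mediator is null exactly when the identities of Lemma 4.2 survive conditioning on the outcome. No surrogate for $U$ is involved.

**Corollary 4.2.** *For the class $\mathcal C$ and the estimator of Section 3.2, $\sup_{\mathcal C}\mathbb E|\hat\theta_n(t,a)-\theta(t,a)|\to0$.*

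No lower bound on the effects of active mediators is needed. The last theorem shows that neither part of Assumption 3 can be relaxed on its natural scale.

**Theorem 4.2.** *In each case below there are two models with the same observed law, with $\delta(1)\neq0$ in one and $\delta(1)=0$ in the other. Both have randomized treatment, a binary outcome and nonrandom null sets, and both satisfy Assumptions 1, 2 and 4. All error densities are translates of one density $f$.*

1. *(Smoothness.) There are four mediators, two of them null, and $Z$ is bounded. For any prescribed $a>0$, $f$ can be taken sub-Gaussian with characteristic function at least a positive multiple of $e^{-a|y|}$. It can also be taken standard normal.*
2. *(Tails.) There are two mediators, one of them null. For any prescribed $p\in(1,2)$, $f$ can be taken to satisfy (3) and $f(v)\le Ce^{-c|v|^p}$ for some $C,c>0$.*

Thus $o(R^2)$ in (3) cannot be replaced by any positive multiple of $R^2$, and the tail exponent 2 cannot be lowered.

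## 5 Discussion

With rough sub-Gaussian errors, each mediator contains variation that is free of the confounder and rich enough to reveal its effect. Under Assumptions 1 and 2, null mediators are then needed only to supply information about $U$. They need not be known, form a majority, or be common to all subjects.

The results depend on errors that are additive, mutually independent and independent of the confounder. They do not cover causally ordered mediators. Theorem 4.2 also suggests that estimation will be difficult when the errors are nearly normal. Corollary 4.2 gives neither a convergence rate nor an efficient algorithm, and both remain open.

## Supplementary Materials

We write $s=x+\mathrm iy$ and use three classical facts [1, 9].

- **(P) Phragmén–Lindelöf.** Let $h$ be entire with $|h|\le A$ on the edges of a sector. Then $|h|\le A$ in the sector if its opening is less than $\pi/2$ and $\log^+|h|=O(|s|^2)$ there. The same holds if the opening equals $\pi/2$ and $\log^+|h|=o(|s|^2)$. A subharmonic function $u$ on a half-plane that is continuous up to the boundary, nonpositive there, and satisfies $u^+(\xi)=o(|\xi|)$ is nonpositive.
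- **(B)** An entire function that is bounded on $\mathbb R$ and satisfies $\log^+|h|=o(|s|)$ is constant.
- **(H) Hadamard.** Two entire functions of order at most 2 with the same zeros, counted with multiplicity, differ by the exponential of a polynomial of degree at most 2.

### S1 Proof of Lemma 4.1

By the Hahn–Banach theorem, it suffices to show that a measurable $K$ with $|K|\le1$ and $\int Kw\,d\nu=0$ for all $w\in\mathcal W(\nu)$ is constant $\nu$-almost everywhere.

Put $n(s)=\int K(v)e^{sv}\nu(dv)$. This function vanishes at each zero of $q$ to at least the same order, so $h=n/q$ is entire. Since $|n(x+\mathrm iy)|\le q(x)$,

$$|h(x)|\le1,\qquad\log|h(\mathrm iy)|\le\ell(y).\tag{5}$$

The function $\ell$ is even and nonnegative. Each argument below for the first quadrant therefore applies to all four.

*Step 1: a local bound.* Fix $y\in\mathbb R$ and $\rho>0$, and let $A=C_0(1+4\rho^2)$. On the disc $D$ with center $\mathrm iy$ and radius $2\rho$ we have $|n|,|q|\le e^A$. Hence $\log^+|h|\le A-\log|q|$ on $D$. By subharmonicity, the area average of $\log|q|$ over $D$ is at least $-\ell(y)$.

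If $|s-\mathrm iy|\le\rho$, the disc of radius $\rho$ about $s$ lies in $D$ and has a quarter of its area. The mean value inequality gives

$$\log^+|h(s)|\le4\{A+\ell(y)\}\le C_1(1+\rho^2)+4\ell(y),\tag{6}$$

where $C_1=16C_0$. Taking $y=0$ shows that $\log^+|h|=O(|s|^2)$.

*Step 2: $\log^+|h|=o(|s|^2)$.* Fix $\eta\in(0,\pi/4)$. By (3), for every large $r$ there is $y\in[r,(1+\eta)r]$ with $\ell(y)\le r$. If $s=re^{\mathrm i\vartheta}$ and $|\vartheta-\pi/2|\le\eta$, then $|s-\mathrm iy|\le2\eta r$. So (6) yields a constant $C_\eta\geq0$ such that

$$\log^+|h(re^{\mathrm i\vartheta})|\le5C_1\eta^2r^2+C_\eta\qquad\text{for }r\geq0,\ |\vartheta-\pi/2|\le\eta.$$

Let $\kappa=5C_1\eta^2/\sin2\eta$. Since $|e^{\mathrm i\kappa s^2}|=e^{-\kappa r^2\sin2\vartheta}$, the function $h(s)e^{\mathrm i\kappa s^2}$ is bounded by $e^{C_\eta}$ on both edges of the sector $0\le\vartheta\le\pi/2-\eta$. By (P), it has the same bound inside. Thus $\log^+|h|\le\kappa r^2+C_\eta$ throughout the quadrant. The claim follows because $\kappa\to0$ as $\eta\to0$.

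*Step 3: $\log^+|h|=o(|s|)$.* Let $L(R)=\int_0^R\ell$. Splitting the range of integration at $r,2r,4r,\dots$ and using (3) gives

$$H(r):=\frac2\pi\int_0^\infty\frac{r^2y\,\ell(y)}{r^4+y^4}\,dy\le\frac{L(r)}r+\sum_{m\ge0}\frac{L(2^{m+1}r)}{8^mr}=o(r).$$

On the upper half-plane put $u(\xi)=\log^+|h(\sqrt\xi)|$. This function is subharmonic and continuous up to the boundary, and it is $o(|\xi|)$ by Step 2. By (5), it vanishes on the positive axis and is at most $\ell(y)$ at $-y^2$. Its boundary values thus have a finite Poisson integral.

Apply (P) to $u$ minus that integral, and evaluate at $\xi=\mathrm ir^2$. We obtain

$$\log^+|h(re^{\mathrm i\pi/4})|\le H(r).$$

For any $\eta>0$, it follows that $\log|h(s)|\le\eta|s|+C'_\eta$ on all four diagonal rays. Now apply (P) to $h(s)e^{-\sqrt2\eta s}$ on $|\arg s|\le\pi/4$, which Step 2 permits, and to its analogues on the other three sectors. This gives $\log|h(s)|\le\sqrt2\eta|s|+C'_\eta$ everywhere.

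By (B) and (5), $h$ is a constant. Uniqueness of Fourier transforms shows that $K$ equals this constant almost everywhere. ∎

### S2 Proof of Lemma 4.2

Work conditionally on $T=t$, and write $q_j$ for the moment generating function of $\nu_{jt}$. We first record a fact used repeatedly.

**(F)** *If $N$ is informative, $b(Z)$ is integrable, and $\mathbb E\{b(Z)e^{\mathrm i\omega\cdot M_N}\}=0$ for all real $\omega$, then $b(Z)=0$ almost surely.*

Indeed, the expectation equals $\mathbb E\{b(Z)e^{\mathrm i\omega\cdot Z_N}\}\prod_{j\in N}q_j(\mathrm i\omega_j)$. The product is nonzero on a dense set, so the first factor vanishes identically by continuity. Hence $\mathbb E\{b(Z)\mid Z_N\}=0$, and $b(Z)$ is a function of $Z_N$.

The "only if" part of the lemma follows from (2). Conversely, suppose that $v^de^{\lambda v}\notin\mathcal W_{jt}$, and let $l\le d$ be the least integer with $q_j^{(l)}(\lambda)\ne0$. Expanding $(Z_j+\epsilon_j)^l$ gives

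$$\mathbb E\{M_j^le^{\lambda M_j}e^{\mathrm i\omega\cdot M_{-j}}\}=q_j^{(l)}(\lambda)\,\mathbb E\{e^{\lambda Z_j}e^{\mathrm i\omega\cdot M_{-j}}\}.$$

By (F) and Assumption 1, this cannot vanish for all $\omega$, since $e^{\lambda Z_j}\neq0$. This proves the criterion.

Now take a second model with the same observed law, marked by tildes. The criterion shows that $q_j$ and $\tilde q_j$ have the same zeros with the same multiplicities. Both have order at most 2, are positive on $\mathbb R$, and equal 1 at zero. By (H),

$$\tilde q_j(s)=q_j(s)\exp(-c_{jt}s+b_{jt}s^2)$$

with real coefficients. Then $\tilde\ell(y)=\ell(y)+b_{jt}y^2$, so (3) forces $b_{jt}=0$. Dividing the moment generating function of $M$ by that of the errors shows that, given $T=t$, the pair $(\tilde Z,M)$ has the law of $(Z+c_t,M)$.

It remains to prove $c_0=c_1$. By overlap, $Z$ has support $\Gamma$ in both arms, and likewise $\tilde Z$ has support $\tilde\Gamma$. Therefore $\Gamma+c_0=\tilde\Gamma=\Gamma+c_1$. If $c_0\ne c_1$, both supports have a nonzero period, so both models are randomized by Assumption 2. But then $\mathbb EZ+c_0=\mathbb E\tilde Z=\mathbb EZ+c_1$, a contradiction. ∎

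### S3 Proof of Lemma 4.3

Let $P_l$ integrate out $v_l$ with respect to $\nu_{lt}$. The Hoeffding decomposition of $K$ is

$$K=\sum_{S\subset\{1,\dots,k\}}K_S,\qquad K_S=\prod_{l\in S}(\mathrm{Id}-P_l)\prod_{l\notin S}P_lK.$$

Each $K_S$ is bounded, depends only on $(z,v_S)$, and has mean zero in each $v_l$ with $l\in S$. A summand of $K$ that is free of $v_N$ contributes to $K_S$ only if $N\subset S^c$. Supersets of informative sets are informative, so $S^c$ is informative whenever $K_S\neq0$.

For part 1, suppose that $K_S(Z,\epsilon)$ is not almost surely zero for some $S$ containing $j$. Choose such an $S$ that is maximal under inclusion. For $w_l\in\mathcal W_{lt}$, $l\in S$, and real $\omega$, put

$$\Psi=e^{\mathrm i\omega\cdot M_{S^c}}\prod_{l\in S}w_l(M_l).$$

This variable is integrable because $M$ has all exponential moments. The hypothesis gives $\mathbb E(K\Psi)=0$.

If $R$ strictly contains $S$, then $K_R=0$ almost surely by maximality. If $R$ omits some $l\in S$, then integrating over $\epsilon_l$ gives $\mathbb E(K_R\Psi)=0$, as in (2). Only $R=S$ remains, so

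$$0=\mathbb E\{b(Z)e^{\mathrm i\omega\cdot M_{S^c}}\},\qquad b(z)=\int K_S(z,v_S)\prod_{l\in S}w_l(z_l+v_l)\,\nu_{lt}(dv_l).$$

By (F), $b(Z)=0$ almost surely. There are countably many choices of $(w_l)$, so one exceptional null set serves for all of them.

Fix $z$ outside that set. Since the span of each $\mathcal W_{lt}$ is translation invariant, $K_S(z,\cdot)$ integrates to zero against every product $\prod_{l\in S}w_l(v_l)$. By centering, the same holds if some factors are replaced by 1. By Lemma 4.1, these products span a dense subspace of $L^1(\bigotimes_{l\in S}\nu_{lt})$. Hence $K_S(z,\cdot)=0$ almost everywhere, a contradiction. This proves part 1.

For part 2, the argument above applies to every $j$, so $K(Z,\epsilon)=K_\emptyset(Z)$ almost surely. Then (F), applied to the full set of mediators, gives $K_\emptyset(Z)=0$. ∎

### S4 Proofs of Theorem 4.1 and Corollary 4.1

Take two models with the same observed law. By Lemma 4.2, after a translation they have the same law of $(T,Z,M)$. They therefore have the same error laws, the same informative sets and the same space $\mathcal H$.

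Under Assumption 4, fix $t$ and a bounded measurable $\psi$. The regression of $\psi(Y)$ on $(Z,\epsilon(t))$ in arm $t$ is

$$K^\psi(z,v)=\sum_{N}\mathbb E\big[\psi\{f_Y(t,z+v,z,\epsilon_Y)\}\,\mathbf 1\{N(t,z,\epsilon_Y)=N\}\big].$$

The summand indexed by $N$ is bounded and free of $v_N$, so $K^\psi\in\mathcal H$. The same holds for $\tilde K^\psi$ in the second model.

Equality of the observed laws gives $\mathbb E(K^\psi-\tilde K^\psi\mid M,T=t)=0$. By Lemma 4.3, $K^\psi=\tilde K^\psi$ almost surely. Since $\psi$ is arbitrary, part 1 follows. Under Assumption 4′, the same argument applied to the regression of $Y$ proves part 2.

Formula (4) follows from the independence in (1) and a change of measure, which Assumption 2 permits. It depends only on the law of $(T,Z,M)$ and on $\mathbb E(Y\mid T,Z,M)$. It is unchanged when $Z$ is translated and the errors are translated in the opposite direction. This proves the theorem.

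For the corollary, work in arm $t$. If $j$ is null, then $\epsilon_j$ is independent of $(Z,\epsilon_{-j},Y)$, and the stated identities follow as in (2). Conversely, the identities imply $\mathbb E\{K^\psi w(M_j)\mid M_{-j}\}=0$ for every bounded $\psi$. By Lemma 4.3, each $K^\psi$ is almost surely free of $\epsilon_j$. This is the required conditional independence. ∎

### S5 Proof of Corollary 4.2

Represent a model in $\mathcal C$ by the law of $(T,Z,\epsilon,Y,N)$, where $\epsilon=\epsilon(T)$ and $N=N(T,Z,\epsilon_Y)$. These laws live on one compact metric space and have two independence properties.

1. Given $T$, the variables $(Z,N),\epsilon_1,\dots,\epsilon_k$ are mutually independent.
2. Given $T$ and $N$, the vector $\epsilon_N$ is independent of $(Z,\epsilon_{N^c},Y)$.

Conversely, any law with these properties and the bounds of Section 3.2 comes from a model in $\mathcal C$. Take $\epsilon_Y$ to be two independent uniform variables. Use the first to generate $N$ from $(t,Z)$, and the second to generate $Y$ from $(t,Z,N,m_{N^c}-Z_{N^c})$. The bounds imply Assumptions 1–3 and make each null set informative.

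Any sequence of such laws has a weakly convergent subsequence. By the Arzelà–Ascoli theorem, we may also assume that the propensities and density ratios converge uniformly. Their limits are the propensity and density ratios of the limit law.

Both independence properties pass to the limit because $T$ and $N$ are discrete. The inequality involving $\varpi$ also passes to the limit, since every point in the support of a weak limit is a limit of support points. Hence the limit comes from $\mathcal C$. By (4), $\theta(t,a)$ converges along the subsequence to its value in the limit model.

It follows that for each $\eta>0$ there is $\kappa>0$ such that two models in $\mathcal C$ with observed laws within distance $\kappa$ have values of $\theta(t,a)$ within $\eta$. Otherwise two convergent subsequences would contradict Theorem 4.1.

Let $d_n$ be the distance between the empirical and true observed laws. The selected model is within $2d_n+1/n$ of the truth. On a fixed compact set, $\mathbb Ed_n\to0$ uniformly over all laws. Since $|\theta|\le B$ on $\mathcal C$, the result follows. ∎

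### S6 Proof of Theorem 4.2

*A reduction.* Let $f>0$ be a density with positive characteristic function. Let $M=Z+\epsilon$, where the coordinates of $\epsilon$ have density $f$ and are independent of each other and of $Z$. Split the mediators into informative sets $I$ and $J$. Suppose that bounded real functions $K(z,v_J)$ and $\tilde K(z,v_I)$ satisfy

$$\mathbb E(K\mid M)=\mathbb E(\tilde K\mid M),\qquad\bar K(v_J):=\mathbb EK(Z,v_J)\text{ is not almost everywhere constant}.\tag{7}$$

Let $T$ be an independent fair coin. Put $\epsilon(1)=\epsilon$ and $\epsilon(0)=\epsilon+\alpha$, where $\alpha_I=0$. In both models, let $Y(0,m)$ be a fair coin. For small $\eta>0$, let $Y(1,m)$ be binary with success probability

$$\tfrac12+\eta K(Z,m_J-Z_J)\quad\text{in the first model},\qquad\tfrac12+\eta\tilde K(Z,m_I-Z_I)\quad\text{in the second}.$$

Generate the outcomes by thresholding a uniform $\epsilon_Y$. The null sets are $I$ and $J$, respectively, and the observed laws agree by (7).

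The second model has $\delta(1)=0$. The first has $\delta(1)=\eta\,\mathbb E\{\bar K(\epsilon_J)-\bar K(\epsilon_J+\alpha_J)\}$. By Wiener's Tauberian theorem, the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1$. Apply this to the density of $\epsilon_J$. If $\delta(1)$ vanished for every $\alpha_J$, then $\bar K$ would be constant. It therefore suffices to construct (7) with $Z$ having all exponential moments.

*Part 1.* Let $f(v)$ be proportional to $e^{-v^2/2}/(a^2+v^2)$, with moment generating function $q$. Its characteristic function is a positive multiple of the convolution of $e^{-y^2/2}$ with $e^{-a|y|}$, which gives the stated lower bound. Choose $b>0$ with $\sinh b<a$. For $|\beta|\le\sinh b$, a direct estimate and a contour shift give

$$|f(v+\mathrm i\beta)|\le Cf(v),\qquad\int e^{sv}f(v+\mathrm i\beta)\,dv=e^{-\mathrm i\beta s}q(s).\tag{8}$$

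The standard normal density also satisfies (8), so the rest of the construction applies to it as well.

Put $\chi(\vartheta)=(\cos\vartheta,\sin\vartheta)$, so that

$$\chi(\vartheta\pm\mathrm ib)=\cosh b\,\chi(\vartheta)\pm\mathrm i\sinh b\,\chi'(\vartheta).$$

Let $\Theta$ be uniform on $[0,2\pi)$, and let $D$ be an independent fair coin. With $I=\{1,2\}$ and $J=\{3,4\}$, define

$$(Z_I,Z_J)=\begin{cases}(\chi(\Theta),\ \cosh b\,\chi(\Theta)),&D=1,\\(\cosh b\,\chi(\Theta),\ \chi(\Theta)),&D=0.\end{cases}$$

Either block determines $(D,\Theta)$. With $F=f\otimes f$, set

$$K=D\operatorname{Re}\frac{F(v_J+\mathrm i\sinh b\,\chi'(\Theta))}{F(v_J)},\qquad\tilde K=(1-D)\operatorname{Re}\frac{F(v_I-\mathrm i\sinh b\,\chi'(\Theta))}{F(v_I)}.$$

Both are bounded by (8). For $s\in\mathbb R^4$, divide $\mathbb E(Ke^{s\cdot M})$ and $\mathbb E(\tilde Ke^{s\cdot M})$ by $\prod_jq(s_j)$. By (8), the results are

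$$\frac1{4\pi}\operatorname{Re}\int_0^{2\pi}e^{s_I\cdot\chi(\vartheta)+s_J\cdot\chi(\vartheta-\mathrm ib)}d\vartheta\qquad\text{and}\qquad\frac1{4\pi}\operatorname{Re}\int_0^{2\pi}e^{s_I\cdot\chi(\vartheta+\mathrm ib)+s_J\cdot\chi(\vartheta)}d\vartheta.$$

The first integrand is entire and $2\pi$-periodic in $\vartheta$, and the second is its translate by $\mathrm ib$. The integrals agree by Cauchy's theorem, which proves the equality in (7). Finally,

$$\frac{\mathbb E\{\bar K(\epsilon_J)e^{s_J\cdot\epsilon_J}\}}{\mathbb Ee^{s_J\cdot\epsilon_J}}=\frac1{4\pi}\int_0^{2\pi}\cos\{\sinh b\;s_J\cdot\chi'(\vartheta)\}\,d\vartheta$$

depends on $s_J$, so $\bar K$ is not constant.

*Part 2.* In this part, $C$ and $c$ are positive constants that may change between occurrences. Choose $\rho>2$ such that $\rho^*=\rho/(\rho-1)>p$.

For every $\gamma>1$ there is a nonzero entire function $E$ with $|E(x+\mathrm iy)|\le C\exp(-c|x|^\gamma+C|y|^\gamma)$ [6, Chapter IV, §8]. Replacing it by $E(s)\overline{E(\bar s)}$ makes it real on $\mathbb R$. Take $\gamma=\rho/2$ and put $\Phi(s)=E(s^2)$.

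In sufficiently narrow cones around the two axes, $|\Phi(s)|\le Ce^{-c|s|^\rho}$. Outside these cones, $|s|\le C\min(|x|,|y|)$. Hence, for some $b>0$,

$$|\Phi(x+\mathrm iy)|\le C\exp\{-|x|-|y|+b\min(|x|,|y|)^\rho\}.\tag{9}$$

Define $\phi(m)=(2\pi)^{-1}\int\Phi(x+\mathrm iy)e^{-(x+\mathrm iy)m}dy$, which does not depend on $x$. This function is real and nonzero, and its Fourier transform is $\Phi(\mathrm iy)$. Optimizing over $x$ in (9) gives $|\phi(m)|\le Ce^{-c|m|^{\rho^*}}$. Rescale so that $\int|\phi|=1$.

Let $n_\sigma$ be the $N(0,\sigma^2)$ density. We claim that, uniformly over $\sigma\ge1$ and $|w|\le1$,

$$|\phi*n_\sigma(m)|\le C\{n_\sigma(m-w)+e^{-c|m|^{\rho^*}}\}.\tag{10}$$

Put $x=m/\sigma^2$. Integrating along $\operatorname{Re}s=x$ gives

$$|\phi*n_\sigma(m)|\le\frac{e^{-m^2/(2\sigma^2)}}{2\pi}\int|\Phi(x+\mathrm iy)|\,e^{-\sigma^2y^2/2}dy.$$

If $b|x|^{\rho-2}\le\sigma^2/4$, then $b\min(|x|,|y|)^\rho\le\sigma^2y^2/4$. By (9), the right side is at most

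$$C\sigma^{-1}e^{-m^2/(2\sigma^2)-|m|/\sigma^2}\le Cn_\sigma(m-w).$$

Otherwise $\sigma^2\le C|m|^{2-\rho^*}$, and

$$|\phi*n_\sigma(m)|\le\sup_{|v|\ge|m|/2}|\phi(v)|+n_\sigma(m/2)\le Ce^{-c|m|^{\rho^*}}.$$

This proves (10).

Let $\Delta$ be the triangular density on $[-1,1]$, and set

$$f=\tfrac12\Delta+\tfrac12\sum_{l\ge1}2^{-l}n_{\sigma_l},\qquad\sigma_l^2=l^{2/p-1}.$$

Splitting the sum at $l=|m|^p$ gives $f(m)\le Ce^{-c|m|^p}$. Keeping only the term $l=\lfloor|m|^p\rfloor+1$ gives $f(m)\ge ce^{-C|m|^p}$. The characteristic function of $f$ is positive and at least $2\sin^2(y/2)/y^2$, so (3) holds.

We also have $|\phi*\Delta(m)|\le Ce^{-c|m|^{\rho^*}}$. Since $\rho^*>p$, summing (10) yields

$$|\phi*f(m)|\le Cf(m-w)\qquad\text{for }|w|\le1.\tag{11}$$

Let $V$ have density $|\phi|$, let $D$ be an independent fair coin, and let $\iota$ be a Borel injection of $\mathbb R$ into the Cantor set. Put $Z=(V,\iota(V))$ if $D=1$, and $Z=(\iota(V),V)$ if $D=0$. The Cantor set has Lebesgue measure zero, so either coordinate determines $(D,V)$ almost surely. All exponential moments of $Z$ are finite.

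With $I=\{1\}$ and $J=\{2\}$, define

$$K=D\operatorname{sgn}\phi(V)\,\frac{(\phi*f)(\iota(V)+v_2)}{f(v_2)},\qquad\tilde K=(1-D)\operatorname{sgn}\phi(V)\,\frac{(\phi*f)(\iota(V)+v_1)}{f(v_1)}.$$

These are bounded by (11). Both signed measures $\mathbb E(K;M\in dm)$ and $\mathbb E(\tilde K;M\in dm)$ have density $\tfrac12(\phi*f)(m_1)(\phi*f)(m_2)$. This proves the equality in (7).

Suppose that $\bar K$ were a constant $\kappa$. Taking the Fourier transform of $f\bar K$ and dividing by that of $f$ would give

$$\tfrac12\Phi(\mathrm iy)\int\phi(v)e^{-\mathrm iy\iota(v)}dv=\kappa\qquad\text{for all }y.$$

Letting $y\to\infty$ gives $\kappa=0$. The zeros of $\Phi$ are isolated, so the image of the signed measure $\phi(v)\,dv$ under $\iota$ would vanish. This is impossible because $\iota$ is a Borel injection. ∎
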